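# The power envelope for design-conditional goodness-of-fit tests in sparse generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized residual prediction test of Janková, Shah, Bühlmann and Samworth controls type I error conditionally on the design when the sparsity satisfies $s=o(\sqrt n/\log p)$. Its authors asked whether $s=o(n/\log p)$ could suffice. We show that no test with nontrivial power against $n^{-1/2}$-local alternatives can have such a guarantee, and we find the exact power envelope across the transition.

We consider canonical generalized linear models with known dispersion, with $p\ge n^{1+\epsilon}$ and $\log p=o(\sqrt n)$. The design is bounded and consists of a fixed number of covariates that carry the alternative, together with i.i.d. noise covariates. If $s\log p/\sqrt n\to c$, the envelope is $\Phi(D-z_\alpha)$, where $D$ is the distance from the alternative to an explicit convex set that grows with $c$. Power is lost whenever $c>0$, and none remains when $c=\infty$. For logistic regression near the zero coefficient vector with $p\le n^3$, the loss is $s\log(p/n)/\sqrt{2n}$ standard errors.

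## 1 Introduction

When covariates outnumber observations, a generalized linear model can typically reproduce any mean vector at the observed design points. Lack of fit is then meaningful only relative to a restriction such as sparsity. The more non-zero coefficients the null hypothesis allows, the more kinds of misspecification it can imitate.

Janková et al. (2020) test the fit of a sparse model by correlating its residuals with the output of a flexible regression method. Their Gaussian approximation holds conditionally on the design, with an error bound that contains $s\log p/\sqrt n$. They close by asking whether the resulting sparsity condition can be weakened to $s=o(n/\log p)$. We study this question for all tests that have a conditional guarantee.

We observe a design $X\in\mathbb R^{n\times p}$ with rows $x_i$, and responses $Y_1,\dots,Y_n$ that are independent given $X$. Let $f_u(y)=\exp\{uy-b(u)\}$ be an exponential family with mean function $\mu=b'$. Under $\mathbb P_\beta$, the response $Y_i$ has density $f_{x_i^T\beta}$. The null hypothesis is
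$$\beta\in\mathcal B:=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|_1\le M\}.$$
The *conditional size* of a test $\phi=\phi(X,Y)\in[0,1]$ is
$$\bar\alpha(\phi\mid X):=\sup_{\beta\in\mathcal B}\mathbb E_\beta(\phi\mid X).$$
A sequence of tests has *conditional level* $\alpha\in(0,1)$ if $\bar\alpha(\phi\mid X)\le\alpha+o_P(1)$. This asks for fixed-design validity, but only at typical designs. Randomized tests, including those that split the sample, are allowed.

Write $\xi_i$ for the first $d$ entries of $x_i$, with $d$ fixed. Under the alternative $\mathbb P_g$, the natural parameter of $Y_i$ is
$$\xi_i^T\beta_*+n^{-1/2}g(\xi_i),$$
where $g$ might be a quadratic effect or an interaction. The other $p-d$ covariates are i.i.d. noise.

### 1.1 Overview of our contributions

Suppose that $s\log p/\sqrt n\to c\in[0,\infty]$. Under Condition 1 below, we determine the largest limiting power against $\mathbb P_g$ among tests of conditional level $\alpha$. Theorem 1 gives the bound and Theorem 2 shows that it is attained.

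The envelope is governed by two effects of coefficients that are too small to detect. First, some noise columns are correlated with any given function of $\xi$ by chance. Many small coefficients on such columns add up to an imitation of that function. Second, the remaining variation in those columns acts as a random intercept.

It follows that $s=o(\sqrt n/\log p)$ is necessary and sufficient for matching an oracle that knows the relevant covariates. If $s\log p/\sqrt n\to\infty$, every test of conditional level $\alpha$ has limiting power at most $\alpha$. For finite $c$ we also find the envelope when the level need only hold on average over the design. Only the second effect matters in that case.

### 1.2 Related literature

**Goodness-of-fit.** Residual prediction tests were introduced for linear models by Shah and Bühlmann (2018). Later high-dimensional proposals include Tan et al. (2024), Tan et al. (2026) and Liu et al. (2026). These papers construct and analyse particular tests. We know of no earlier power envelope for the problem considered here.

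**Lower bounds.** The closest results concern linear functionals of $\beta$. Cai and Guo (2017) showed that the rate $n^{-1/2}+s\log p/n$ is optimal for one coefficient in a sparse linear model with unknown Gaussian design covariance. See also Javanmard and Montanari (2018), Cai et al. (2023) for binary responses, and Xie and Huang (2026) for general loadings.

The idea of hiding small coefficients on columns weakly correlated with the target comes from this literature. Its $s\log p/n$ bounds hold up to constants and take a worst case over design laws. We fix one known design law, use only chance correlations in the realized matrix, and obtain the exact limiting power. Armstrong et al. (2020) study fixed-design inference under convex constraints on $\beta$. Chen et al. (2026) separate oblivious from design-adaptive instances in sup-norm recovery.

**Sparse detection and information theory.** Our formula contains the detection boundary of Ingster (1997) and Donoho and Jin (2004). Regression versions are due to Ingster et al. (2010), Arias-Castro et al. (2011) and Mukherjee et al. (2015). In place of the usual truncated second moment, we use soft covering (Wyner, 1975; Hayashi, 2006; Hou and Kramer, 2013) and a tensorized strong data processing inequality (see Raginsky, 2016). These tools accommodate the dependence between rows that is created by selecting columns.

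### 1.3 Organization and notation

Section 2 describes the departures that the null can imitate and a test that allows for them. Section 3 states the results and Section 4 discusses their scope. Proofs are in Section 5, and the published results they use are stated in Appendix A.

We write $\ell:=\log p$, $z_\alpha:=\Phi^{-1}(1-\alpha)$ and $\beta_0:=(\beta_*,0)\in\mathbb R^p$. The $j$th column of $X$ is $X_j$, and $X_J$ is the submatrix with columns in $J$. For one observation, put
$$u:=\xi^T\beta_*,\qquad \varepsilon:=Y-\mu(u),\qquad V:=\mu'(u),\qquad \sigma^2:=\mathbb EV.$$
Let $P_0$ be the law of $(\xi,Y)$ under $\beta_0$. Norms and inner products without subscripts are those of $L^2(P_0)$. The letter $C$ denotes constants that do not depend on $n$.

## 2 Methodology: allowing for undetectable coefficients

### 2.1 What the null hypothesis can imitate

Let $\gamma:=\lim(\log n)/(2\log p)$, so that $s=p^{\gamma+o(1)}$ when $0<c<\infty$. For $r\ge0$ define
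$$m(r):=\inf_{0<\theta\le1}(1+\theta)\Big(r+\frac\gamma\theta\Big)=\begin{cases}2(r+\gamma),&r\le\gamma,\\(\sqrt r+\sqrt\gamma)^2,&r\ge\gamma.\end{cases}\tag{1}$$
This function is continuous and strictly increasing, with $m(0)=2\gamma$.

The following heuristic explains our result. Given a function $h(\xi)$, about $p^{1-\|h\|^2}$ noise columns behave as though their conditional mean were $\sqrt{2\ell/n}\,h(\xi)$. Give $s$ of them, chosen at random, the coefficient $\sqrt{2r\ell/(n\sigma^2)}$. The chosen columns should leave no detectable trace if there are more than $p^{m(r)}$ candidates.

Their sum has mean $2c\sqrt r\,h/(\sigma\sqrt n)$ and variance $2cr/(\sigma^2\sqrt n)$. The score for a small random intercept is proportional to $\varepsilon^2-V$ (Cox, 1983). We are therefore led to
$$\mathcal K:=\Big\{\frac{2\sqrt r}{\sigma}\,h(\xi)\,\varepsilon+\frac r{\sigma^2}(\varepsilon^2-V):\ r\ge0,\ \|h\|^2+m(r)\le1\Big\}.\tag{2}$$
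Let $\mathcal L:=\{(\xi^Tt)\varepsilon:t\in\mathbb R^d\}$ be the usual nuisance tangent space, and set
$$D_c:=\inf_{\psi\in\mathcal L+c\mathcal K}\|g\varepsilon-\psi\|\quad(c<\infty),\qquad D_\infty:=0.$$
Thus $D_0$ is the noncentrality of the oracle score test.

### 2.2 A screened residual test

Let $c<\infty$. Call $\psi$ *admissible* if $\|\psi\|=1$, $\psi\perp\mathcal L$, and $\psi=w(\xi)\varepsilon+w_0(\varepsilon^2-V)$ for a bounded function $w$ and some $w_0\in\mathbb R$. For such a $\psi$, define the bounded functions
$$A_1(\xi):=\mathbb E_{P_0}(\psi\varepsilon\mid\xi),\qquad A_2(\xi):=\mathbb E_{P_0}\{\psi(\varepsilon^2-V)\mid\xi\},$$
and put
$$B(\eta,r):=\frac{2\eta\sqrt r}{\sigma}\|A_1\|+\frac r{\sigma^2}\mathbb EA_2,\qquad H(\psi):=\sup_{k\in\mathcal K}\langle\psi,k\rangle=\max_{\eta,r\ge0,\ \eta^2+m(r)\le1}B(\eta,r)\ge0.$$

Fix $\delta>0$ and consider the compact set
$$\mathcal R:=\{(\eta,r)\in[0,2]\times[0,10]:B(\eta,r)\ge H(\psi)+\delta\}.$$
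Each of its points has $r>0$ and $\eta^2+m(r)>1$. We can therefore cover $\mathcal R$ by finitely many quadrants $[\eta,\infty)\times[r,\infty)$ whose *corners* $(\eta,r)$ satisfy
$$0\le\eta\le1,\qquad r>0,\qquad r\ne\gamma,\qquad \eta^2+m(r)>1.$$
For each corner, fix $\kappa$ with $\max(1-\eta^2,2\gamma)<\kappa<m(r)$. Then fix
$$\tau\in(\sqrt\kappa,\ \sqrt r+\sqrt\gamma)\ \text{ if }r>\gamma,\qquad \tau\in(\kappa/2+r,\ \gamma+2r)\ \text{ if }r<\gamma.$$

---

**Algorithm 1. Screened residual test.**

**Input:** $(X,Y)$; $\beta_*$; an admissible $\psi$; $\delta>0$.

1. **Statistics.** Let $h:=A_1/\|A_1\|$, or $h:=1$ if $A_1=0$. Compute
$$T:=\frac1{\sqrt n}\sum_i\psi(\xi_i,Y_i),\qquad W_j:=\frac{\sum_iX_{ij}\varepsilon_i}{\sigma\sqrt{2n\ell}},\qquad\eta_j:=\frac{|\sum_ih(\xi_i)X_{ij}|}{\sqrt{2n\ell}}.$$
2. **Global screen.** Check that $\max_{j\le p}|W_j|\le2$.
3. **Local screens.** For each corner $(\eta,r)$, let $J:=\{j>d:\eta_j\ge\eta\}$. If $r>\gamma$, check that $\max_{j\in J}|W_j|\le\tau$. If $r<\gamma$, put $a:=\sqrt{2r\ell/(n\sigma^2)}$ and check that
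$$U:=\sum_{j\in J}(L_j^++L_j^--2)\le p^\tau,\qquad L_j^\pm:=\prod_i(1\pm aX_{ij}\varepsilon_i).$$

**Output:** reject if all screens are passed and $T>z_\alpha+c\{H(\psi)+2\delta\}$.

---

The screens prevent rejection when the data reveal coefficients that could explain a large value of $T$. The raised threshold allows for the coefficients that the screens cannot see.

## 3 Theoretical guarantees

**Condition 1.**

(i) The family $f_u$ is fixed and non-degenerate, and $b$ is finite on $\mathbb R$.

(ii) The vectors $\xi_i$ are i.i.d. from a fixed bounded law with $\mathbb E\xi\xi^T$ invertible. The entries $X_{ij}$ with $j>d$ are independent of these vectors, and are i.i.d. from a fixed bounded law with mean zero and variance one.

(iii) The function $g$ is fixed and bounded. The quantities $\beta_*$ and $M>\|\beta_*\|_1$ are fixed.

(iv) We have $s\ge d$, $\log p=o(\sqrt n)$, $(\log n)/(2\log p)\to\gamma\in[0,1/2)$ and $s\log p/\sqrt n\to c\in[0,\infty]$.

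Part (i) covers logistic regression, Poisson regression and Gaussian regression with known variance.

### 3.1 The power envelope

**Theorem 1.** *Assume Condition 1. Every sequence of tests of conditional level $\alpha$ satisfies*
$$\limsup_{n\to\infty}\mathbb E_g\phi\le\Phi(D_c-z_\alpha).$$

**Theorem 2.** *Assume Condition 1. There is a sequence of tests of conditional level $\alpha$, depending on $(\beta_*,g)$, on $(c,\gamma)$ and on the law of $\xi$, for which $\mathbb E_g\phi\to\Phi(D_c-z_\alpha)$.*

The next statement answers the question of Janková et al. (2020) for conditional guarantees.

**Corollary 1.** *Assume Condition 1.*

*(a) If $D_0>0$, then $D_c=D_0$ if and only if $c=0$.*

*(b) If $c=\infty$, every sequence of tests satisfies $\mathbb E\,\bar\alpha(\phi\mid X)\ge\mathbb E_g\phi-o(1)$. In particular, if the supremum of $\liminf_n\mathbb E_g\phi$ over bounded $g$ equals one, then $\bar\alpha(\phi\mid X)\to1$ in probability.*

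Theorem 1 rests on the following approximation.

**Proposition 1.** *Assume Condition 1 with $0<c<\infty$. Let $t\in\mathbb R^d$ and $r>0$, and let $h$ be bounded with $\|h\|^2+m(r)<1$. Put*
$$\psi:=(\xi^Tt)\varepsilon+c\Big\{\frac{2\sqrt r}\sigma h\varepsilon+\frac r{\sigma^2}(\varepsilon^2-V)\Big\}.$$
*There are priors $\Pi_X$ on $\mathcal B$ and conditional densities $q_n(y\mid\xi)=f_u(y)\{1+n^{-1/2}\psi_n(\xi,y)\}$, with $\|\psi_n-\psi\|\to0$, such that*
$$\mathbb E\,\mathrm{TV}\Big(\int\mathbb P_\beta(\cdot\mid X)\,d\Pi_X(\beta),\ \bigotimes_{i=1}^nq_n(\cdot\mid\xi_i)\Big)\to0.$$
*If $h=0$, the prior does not depend on $X$.*

These priors are supported on vectors with $\|\beta-\beta_0\|_1\to0$. The obstruction therefore appears while the variance weights can still be estimated uniformly well.

### 3.2 The cost of conditioning

Say that tests have *unconditional level* $\alpha$ if $\sup_{\beta\in\mathcal B}\mathbb E_\beta\phi\le\alpha+o(1)$ under the given design law. Define $D_c^\circ$ in the same way as $D_c$, but with $h=0$ in (2).

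**Theorem 3.** *Assume Condition 1 with $c<\infty$. Theorems 1 and 2 hold for tests of unconditional level $\alpha$, with $D_c^\circ$ in place of $D_c$.*

### 3.3 Consequences for logistic regression

For binary responses, $\varepsilon^2-V=\{1-2\mu(u)\}\varepsilon$. The statistic $T$ is then a weighted sum of residuals, as in a residual prediction test. The envelope has a closed form at $\beta_*=0$.

**Corollary 2.** *Assume Condition 1 for logistic regression, with $\beta_*=0$ and $c<\infty$. Then*
$$D_c^\circ=D_0=\tfrac12\min_t\|g-\xi^Tt\|,\qquad D_c=\{D_0-c\,\omega(\gamma)\}_+,$$
*where*
$$\omega(\gamma)=\begin{cases}\frac18\big(\sqrt{8+\gamma}-3\sqrt\gamma\big)^{3/2}\big(\sqrt{8+\gamma}+\sqrt\gamma\big)^{1/2},&0\le\gamma\le1/6,\\[2pt](1-2\gamma)/\sqrt2,&1/6\le\gamma<1/2.\end{cases}$$

If $p$ grows faster than every power of $n$, then $\omega=1$. If $p\le n^3$, then $c\,\omega(\gamma)=\lim s\log(p/n)/\sqrt{2n}$. A departure that the oracle sees at no more than $c\,\omega(\gamma)$ standard errors is invisible to every conditionally valid test. An unconditionally valid test detects it with full oracle power.

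## 4 Discussion

In the setting of Condition 1, the sparsity requirement of Janková et al. (2020) cannot be relaxed without giving up local power or conditional validity. This holds for every initial estimator, orthogonalization step and prediction method.

Our results have three limitations. The attaining test is tuned to the alternative, as is usual for a power envelope, and is not proposed as an omnibus procedure. The constants rely on the noise columns being independent, and the case $p=n^{1+o(1)}$ is excluded. Finally, when $c=\infty$ we show that $n^{-1/2}$-local departures are undetectable, but we do not find the larger scale at which detection becomes possible.

## References

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives. *Ann. Statist.* 39.

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

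Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Amer. Statist. Assoc.* 118.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Cox, D. R. (1983). Some remarks on overdispersion. *Biometrika* 70.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory* 52.

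Hou, J. and Kramer, G. (2013). Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4.

Janková, J., Shah, R. D., Bühlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high-dimensional generalized linear models. *J. R. Statist. Soc. B* 82. arXiv:1908.03606.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Liu, X., Yang, Y. and Xu, W. (2026). SPARK: a general goodness-of-fit assessment via residual projection. arXiv:2609.37705.

Mukherjee, R., Pillai, N. S. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. *Ann. Statist.* 43.

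Raginsky, M. (2016). Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inform. Theory* 62.

Shah, R. D. and Bühlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. *J. R. Statist. Soc. B* 80.

Stout, W. F. (1974). *Almost Sure Convergence*. Academic Press.

Tan, F., Liu, J., Peng, H. and Zhu, L. (2024). A two-step projection-based goodness-of-fit test for ultra-high dimensional sparse regressions. arXiv:2412.10721.

Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and p-value combination. arXiv:2601.00541.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

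Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

## 5 Proofs

All natural parameters below lie in a fixed compact interval. On it, $\mu'$ is bounded away from zero, the derivatives of $b$ are bounded, and every exponential moment of $Y$ is bounded. For $|w|\le1$, the ratio $f_{u+w}(y)/f_u(y)$ is at least $C^{-1}e^{-C|y|}$, and its first three derivatives in $w$ are at most $Ce^{C|y|}$ in absolute value. In particular,
$$f_{u+w}/f_u=1+w\varepsilon+\tfrac12w^2(\varepsilon^2-V)+O(|w|^3e^{C|y|}).\tag{3}$$

### 5.1 Proofs for Section 3.1

#### 5.1.1 The bound on power

**Proof of Proposition 1.** Put
$$k:=s-d,\qquad a:=\sqrt{2r\ell/(n\sigma^2)},\qquad\zeta:=\sqrt{2\ell/n},\qquad\eta:=\|h\|,\qquad h_i:=h(\xi_i).$$
Then $k=p^{\gamma+o(1)}$, both $a$ and $\zeta$ are $o(n^{-1/4})$, and
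$$ka\to0,\qquad\sqrt n\,ka\zeta\to2c\sqrt r/\sigma,\qquad\sqrt n\,ka^2\to2cr/\sigma^2.\tag{4}$$
We condition on a sequence $(\xi_i)$ for which $n^{-1}\sum_ih_i^2\to\eta^2$ and $n^{-1}\sum_iV_i\to\sigma^2$. This suffices, by the strong law and dominated convergence.

**The prior.** Let $\nu$ be the law of a noise column, and define
$$\mathcal A:=\Big\{z\in\mathbb R^n:\zeta\sum_ih_iz_i\ge2\eta^2\ell\Big\},\qquad\Lambda:=\nu(\cdot\mid\mathcal A).$$
Lemma 3 gives $\nu(\mathcal A)=p^{-\eta^2+o(1)}$. When $h=0$ this is trivial, because $\mathcal A=\mathbb R^n$.

By (1), we may choose $\theta\in(0,1]$ and $\kappa$ with
$$(1+\theta)(r+\gamma/\theta)<\kappa<1-\eta^2.\tag{5}$$
Let $N:=\lceil p^{\kappa-\gamma}\rceil$. The number of noise columns in $\mathcal A$ is binomial with mean $p^{1-\eta^2+o(1)}$. It therefore exceeds $kN=p^{\kappa+o(1)}$ with probability tending to one. When it does not, let $\Pi_X$ be the point mass at $\beta_0$.

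Otherwise, divide the first $kN$ such columns into blocks $\mathcal Z_1,\dots,\mathcal Z_k$ of size $N$. Under $\Pi_X$, choose one column uniformly and independently from each block and give it coefficient $a$. Set the first $d$ coefficients to $\beta_*+t/\sqrt n$ and the rest to zero. By (4), this vector belongs to $\mathcal B$ for large $n$.

We now also condition on the set of indices of the columns in $\mathcal A$. The $kN$ candidate columns are then i.i.d. from $\Lambda$, and so are the chosen columns $Z^{(1)},\dots,Z^{(k)}$. Let $\bar P$ be the law of $Y$ after averaging over both the candidates and the choices. We show that $Y$ is nearly independent of the candidates, and then that $\bar P$ is nearly a product measure.

**Bound for the mutual information.** Put $v^{(l)}:=a\sum_{l'\ne l}Z^{(l')}$. The block $\mathcal Z_l$ is independent of $(\mathcal Z_1,\dots,\mathcal Z_{l-1},v^{(l)})$. Given these variables, the law of $(Y,\mathcal Z_l)$ depends only on $v^{(l)}$. The chain rule therefore gives
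$$I(Y;\mathcal Z_1,\dots,\mathcal Z_k)\le\sum_{l=1}^kI(Y;\mathcal Z_l\mid v^{(l)}).\tag{6}$$

Fix $l$ and $v^{(l)}$, and let $\vartheta_i:=u_i+\xi_i^Tt/\sqrt n+v_i^{(l)}$. By (4), $\max_i|\vartheta_i-u_i|\to0$ uniformly in $v^{(l)}$, and the estimates below are uniform in the same sense. Write $Z:=Z^{(l)}$, $e_i:=Y_i-\mu(\vartheta_i)$ and
$$L(z):=\prod_i\frac{f_{\vartheta_i+az_i}(Y_i)}{f_{\vartheta_i}(Y_i)},\qquad\bar L:=\int L\,d\Lambda.$$
The unchosen columns of $\mathcal Z_l$ are independent of $(Z,Y)$. Applying Jensen's inequality to them bounds the information in this block by
$$\mathbb E\log\frac{\sum_{z\in\mathcal Z_l}L(z)}{N\bar L}\le\mathbb E\log\Big(1+\frac{L(Z)}{N\bar L}\Big).\tag{7}$$

Let $\mathcal G$ be the event that
$$\max_i|e_i|\le n^{1/8},\qquad\Big|\sum_ih_ie_i\Big|\le n^{3/4},\qquad\Big|\sum_i\{e_i^2-\mu'(\vartheta_i)\}\Big|\le n^{3/4}.$$
Given $Z$, the two sums have independent terms and means $O(na)=o(n^{3/4})$. Markov's inequality with a sufficiently high moment gives $\mathbb P(\mathcal G^c)=O(n^{-10})$. The logarithm on the right of (7) is at most $1+Ca\sum_i(1+|e_i|)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(n^{-4})$ to (7).

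On $\mathcal G$ we have $a\max_i|e_i|\to0$, so Taylor expansion yields
$$\log\int L\,d\nu=\frac{a^2}2\sum_i\{e_i^2-\mu'(\vartheta_i)\}+O\Big(a^3\sum_i(1+|e_i|^3)\Big)=o(\ell).$$
Let $\nu_Y$ be the probability measure proportional to $L\,d\nu$. Under it the coordinates are independent and bounded, with means $ae_i+O(a^2(1+e_i^2))$ and variances $1+o(1)$. Hence $\zeta\sum_ih_iz_i$ has mean $o(\ell)$ and variance $(2\eta^2+o(1))\ell$. Lemma 3 gives $\nu_Y(\mathcal A)=p^{-\eta^2+o(1)}$. Consequently, uniformly on $\mathcal G$,
$$\bar L=\frac{\nu_Y(\mathcal A)}{\nu(\mathcal A)}\int L\,d\nu=p^{o(1)}.\tag{8}$$

Next, direct integration gives
$$\begin{aligned}\log\mathbb E\{L(Z)^\theta\mid Z\}&=\sum_i\{b(\vartheta_i+(1+\theta)aZ_i)-(1+\theta)b(\vartheta_i+aZ_i)+\theta b(\vartheta_i)\}\\&=\tfrac12\theta(1+\theta)a^2\sum_iV_iZ_i^2+o(\ell).\end{aligned}$$
This quantity is always $O(\ell)$. By Hoeffding's inequality, the event $\sum_iV_i(Z_i^2-1)>n^{7/8}$ has $\Lambda$-probability at most $e^{-n^{3/4}/C}/\nu(\mathcal A)$. That is eventually smaller than any fixed negative power of $p$. Therefore
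$$\mathbb EL(Z)^\theta\le p^{\theta(1+\theta)r+o(1)}.\tag{9}$$

We combine (6)–(9) with the inequality $\log(1+x)\le x^\theta/\theta$ to obtain
$$I(Y;\mathcal Z_1,\dots,\mathcal Z_k)\le p^{\gamma-\theta(\kappa-\gamma)+\theta(1+\theta)r+o(1)}+O(kn^{-4})\to0,\tag{10}$$
since the exponent is negative by (5).

**Comparison with a product measure.** Let $\Lambda'$ be the product law with $d\Lambda'/d\nu\propto\exp(\zeta\sum_ih_iz_i)$. By the definition of $\mathcal A$,
$$\mathrm{KL}(\Lambda\,\|\,\Lambda')\le-\log\nu(\mathcal A)-2\eta^2\ell+\log\int e^{\zeta\sum_ih_iz_i}d\nu=o(\ell),\tag{11}$$
because the first and last terms each equal $\eta^2\ell+o(\ell)$.

Let $R_i:=(Z_i^{(1)},\dots,Z_i^{(k)})$ be the $i$th row of the chosen columns, and put $w_i:=\xi_i^Tt/\sqrt n+a\mathbf 1^TR_i$. Let $\pi_i$ be the product law that $R_i$ would have if the columns were drawn from $\Lambda'$. Define
$$q_i(y):=\int f_{u_i+w_i}(y)\,d\pi_i.$$
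This depends on $i$ only through $\xi_i$, and we take it as $q_n(y\mid\xi_i)$.

Changing one coordinate of $R_i$ changes $f_{u_i+w_i}(y)$ by at most $Cae^{C|y|}f_{u_i}(y)$. Suppose that $R_i$ has some other law $\pi$, and let $q^\pi$ be the resulting density of $Y_i$. Lemma 4 gives
$$\{q^\pi(y)-q_i(y)\}^2\le Cka^2e^{C|y|}f_{u_i}(y)^2\,\mathrm{KL}(\pi\,\|\,\pi_i).$$
Divide by $q_i\ge C^{-1}e^{-C|y|}f_{u_i}$, integrate, and use $\mathrm{KL}\le\chi^2$. This yields
$$\mathrm{KL}(q^\pi\,\|\,q_i)\le Cka^2\,\mathrm{KL}(\pi\,\|\,\pi_i).$$

Given $R_{<i}:=(R_1,\dots,R_{i-1})$, the response $Y_i$ is independent of the earlier responses. Convexity and two applications of the chain rule now give
$$\begin{aligned}\mathrm{KL}\Big(\bar P\,\Big\|\bigotimes_iq_i\Big)&\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_i\mid R_{<i})\,\|\,q_i\big)\\&\le Cka^2\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(R_i\mid R_{<i})\,\|\,\pi_i\big)=Ck^2a^2\,\mathrm{KL}(\Lambda\,\|\,\Lambda').\end{aligned}$$
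By (11), this is $o(k^2\ell^2/n)=o(1)$. Together with (10) and Pinsker's inequality, it proves the total variation statement.

**Identification of the score.** Under $\pi_i$, uniformly in $\xi_i$,
$$\mathbb Ew_i=\frac{\xi_i^Tt}{\sqrt n}+ka\{\zeta h_i+O(\zeta^2)\},\qquad\mathbb Ew_i^2=ka^2\{1+o(1)\},\qquad\mathbb E|w_i|^3=O(n^{-3/4}).$$
Substituting in (3) and using (4) gives $|\psi_n-\psi|\le o(1)e^{C|y|}$. Hence $\|\psi_n-\psi\|\to0$. ∎

**Proof of Theorem 1.** First let $0<c<\infty$. Take $\psi$ as in Proposition 1, and let $Q$ be the law of $(X,Y)$ with response densities $q_n$. Then every test satisfies
$$\mathbb E_Q\phi\le\mathbb E\,\bar\alpha(\phi\mid X)+o(1).\tag{12}$$
For tests of conditional level $\alpha$, the right side is at most $\alpha+o(1)$. Under both $Q$ and $\mathbb P_g$, the noise columns are independent of the pairs $(\xi_i,Y_i)$. Lemma 7 therefore gives
$$\limsup\mathbb E_g\phi\le\Phi(\|g\varepsilon-\psi\|-z_\alpha).$$

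These scores $\psi$ are dense in $\mathcal L+c\mathcal K$. Indeed, an element of $\mathcal K$ with $r>0$ is approximated by decreasing $r$ slightly and truncating $h$. The zero element is approximated by taking $h=0$ and $r\downarrow0$. This proves the result for $0<c<\infty$.

For $c=0$, apply Lemma 7 directly to the null vectors $(\beta_*+t/\sqrt n,0)$.

For $c=\infty$, fix $c'\in(0,\infty)$. The null eventually contains the one with sparsity $\lceil c'\sqrt n/\ell\rceil$, so the bound holds with $D_{c'}$. Choose $\lambda>0$ with $\lambda^2\|g\|^2<1-2\gamma$, and take $h=\lambda g$ and $\sqrt r=\sigma/(2c'\lambda)$. This pair is allowed in (2) for large $c'$, so
$$D_{c'}\le\frac{\|\varepsilon^2-V\|}{4c'\lambda^2}\to0\qquad(c'\to\infty).\tag{13}$$
This completes the proof. ∎

#### 5.1.2 Attainment of the bound

Let $c<\infty$, and fix an admissible $\psi$ and $\delta>0$. Let $\mathcal X_n$ be the set of designs with the following properties.

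- **(X1)** For each $F\in\{1,V,A_2\}$, every entry of $n^{-1}\sum_iF(\xi_i)x_ix_i^T-\mathbb E(Fxx^T)$ is at most $C\sqrt{\ell/n}$ in absolute value.
- **(X2)** We have $\|\sum_iA_1(\xi_i)\xi_i\|_2\le n^{5/8}$ and $|n^{-1}\sum_i\mathbb E_{P_0}(\psi^2\mid\xi_i)-1|\le n^{-1/4}$.
- **(X3)** We have $\max_{j>d}\eta_j\le2$, and $|J|\le p^\kappa$ at each corner.
- **(X4)** Every set $J'$ of noise columns satisfies $\|X_{J'}\|_{\rm op}^2\le C(n+|J'|\ell)$.

For large $C$, we have $\mathbb P(X\in\mathcal X_n)\to1$. Property (X1) follows from Hoeffding's inequality. Property (X2) follows from Chebyshev's inequality, since $\psi\perp\mathcal L$ means that $\mathbb E(A_1\xi)=0$. Lemma 3 and Markov's inequality give (X3). Lemma 5 with $x^2=2|J'|\ell$ and a union bound give (X4).

Until further notice, probabilities are conditional on $X$, and all estimates are uniform over $X\in\mathcal X_n$ and the vectors $\beta$ under consideration. Call $\beta\in\mathcal B$ *local* if $\max_j|\mathbb E_\beta W_j|\le3$. Write
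$$\Delta:=\beta-\beta_0,\qquad v:=X\Delta,\qquad\rho_i:=\mathbb E_\beta\varepsilon_i,\qquad r_j:=\frac{n\sigma^2\Delta_j^2}{2\ell}.$$

**Lemma 1.** *For local $\beta$, we have $\|v\|_2^2=O(\sqrt n)$ and $\|\Delta\|_1+\|v\|_\infty=O(\ell^{-1/2})$. Moreover,*
$$|\mathbb E_\beta W_j|=\sqrt{r_j}+O(\ell^{-1/2})\quad(j>d),\qquad\mathbb E_\beta T\le\frac\ell{\sqrt n}\sum_{j>d}B(\eta_j,r_j)+o(1).\tag{14}$$

*Proof.* Locality gives $\|X^T\rho\|_\infty\le C\sqrt{n\ell}$. Since $\|\Delta\|_0\le2s$ and $s\sqrt{\ell/n}\to0$, property (X1) and the lower bound on $\mu'$ give
$$n\|\Delta\|_2^2/C\le\|v\|_2^2\le Cv^T\rho\le C\sqrt{n\ell}\,\|\Delta\|_1\le C\sqrt{ns\ell}\,\|\Delta\|_2.$$
Thus $\|v\|_2^2=O(s\ell)$ and $\|\Delta\|_1=O(s\sqrt{\ell/n})$, which proves the norm bounds.

Since $\rho_i=V_iv_i+O(v_i^2)$, property (X1) also gives
$$X_j^T\rho=n\{\mathbb E(Vxx^T)\Delta\}_j+O(\sqrt n).$$
The matrix $\mathbb E(Vxx^T)$ is block diagonal, with blocks $\mathbb E(V\xi\xi^T)$ and $\sigma^2I$. This proves the first part of (14). It also shows that $|\Delta_j|=O(\sqrt{\ell/n})=o(n^{-1/4})$ for $j\le d$.

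By (3),
$$\mathbb E_\beta T=\frac1{\sqrt n}\sum_iA_1(\xi_i)v_i+\frac1{2\sqrt n}\sum_iA_2(\xi_i)v_i^2+O\Big(\frac{\|v\|_\infty\|v\|_2^2}{\sqrt n}\Big).\tag{15}$$
The remainder is $o(1)$. By (X2), the first term is at most $\sqrt{2\ell}\,\|A_1\|\sum_{j>d}\eta_j|\Delta_j|+o(1)$. By (X1), the second equals
$$\tfrac12\sqrt n\,\mathbb EA_2\sum_{j>d}\Delta_j^2+O(\ell/\sqrt n)+O(\sqrt\ell\,\|\Delta\|_1^2).$$
Both error terms vanish. Substituting the definition of $r_j$ completes the proof. ∎

**Lemma 2.** *Under $\beta_0$, all screens are passed with probability tending to one. Now let $c>0$, and fix $\delta'>0$ and a corner $(\eta,r)$. If $\beta$ is local and $S:=\{j\in J:r_j\ge r\}$ has at least $\delta's$ elements, then the screen at that corner is passed with probability tending to zero under $\beta$.*

*Proof.* **Two bounds for the scores.** For fixed $x>0$ and $j>d$, Chernoff's bound and (X1) give
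$$\mathbb P_{\beta_0}(|W_j|>x)\le p^{-x^2+o(1)}.\tag{16}$$
Also $W_j=o_P(1)$ for $j\le d$ under $\beta_0$. This handles the global screen.

For local $\beta$, property (X1) and $\|v\|_\infty\to0$ give
$$2\ell\operatorname{Cov}_\beta(W_j,W_{j'})=\mathbb 1_{\{j=j'\}}+o(1)\qquad(j,j'>d).$$
Consider $q\le n$ centred Gaussian variables with these covariances. By the Sudakov–Fernique inequality and Gaussian concentration, their maximum is at least $(1-o(1))\sqrt{2\log q}-O_P(1)$. Apply Lemma 6 after multiplying each $W_j$ by the sign of its mean, and use (14). Uniformly over non-empty $S'\subseteq S$, we obtain
$$\max_{j\in S'}|W_j|\ge\sqrt r+\sqrt{\log|S'|/\ell}-o_P(1).\tag{17}$$

**The case $r>\gamma$.** Under $\beta_0$, the screen fails with probability at most $p^{\kappa-\tau^2+o(1)}\to0$, by (16). Under $\beta$, we have $|S|=p^{\gamma+o(1)}$. By (17), the maximum is at least $\sqrt r+\sqrt\gamma-o_P(1)$, so it exceeds $\tau$ with probability tending to one.

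**The case $r<\gamma$: inactive columns.** Here $n=p^{2\gamma+o(1)}$ and $\ell\asymp\log n$. The choice of $\kappa$ and $\tau$ ensures that
$$\gamma<\kappa-\gamma<\kappa/2+r<\tau<\gamma+2r.\tag{18}$$
Let $\beta$ be any local vector. Put $J_0:=\{j\in J:\beta_j=0\}$, and let $U_0$ be the part of $U$ that comes from $J_0$. For $j\in J_0$,
$$\lambda_j^\pm:=\mathbb E_\beta L_j^\pm=\prod_i(1\pm aX_{ij}\rho_i)=\exp\{\pm aX_j^T\rho+O(a^2\|\rho\|_2^2)\}.$$
Lemma 1 gives $aX_j^T\rho=O(\sqrt\ell)$ and $a^2\|\rho\|_2^2\le p^{-\gamma+o(1)}$. Hence $\lambda_j^\pm=p^{o(1)}$ and $\lambda_j^++\lambda_j^-\ge2-p^{-\gamma+o(1)}$. It follows that
$$\mathbb E_\beta U_0\ge-p^{\kappa-\gamma+o(1)}.\tag{19}$$

To bound the variance, define for $j\in J_0$
$$\tilde X_{ij}:=\frac{a\sqrt{\mu'(x_i^T\beta)}\,X_{ij}}{1+aX_{ij}\rho_i},\qquad\Gamma:=\tilde X^T\tilde X.$$
Independence of the responses gives
$$\operatorname{Cov}_\beta(L_j^+,L_{j'}^+)=\lambda_j^+\lambda_{j'}^+\Big\{\prod_i(1+\tilde X_{ij}\tilde X_{ij'})-1\Big\}\le\lambda_j^+\lambda_{j'}^+(e^{\Gamma_{jj'}}-1).$$
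By (X1) and $\|v\|_1=O(n^{3/4})$, we have $\Gamma_{jj'}=2r\ell\,\mathbb 1_{\{j=j'\}}+o(1)$. By (X4) and $\kappa>2\gamma$,
$$\|\Gamma\|_{\rm op}\le Ca^2\big(\|X_{J_0}\|_{\rm op}^2+|J_0|a^2\|\rho\|_2^2\big)\le p^{\kappa-2\gamma+o(1)}.$$
Since $\Gamma$ has rank at most $n$, we also have $\|\Gamma\|_F^2\le n\|\Gamma\|_{\rm op}^2$.

Using $e^x-1\le x+x^2$ for the off-diagonal entries, we obtain
$$\begin{aligned}\operatorname{Var}_\beta\Big(\sum_{j\in J_0}L_j^+\Big)&\le p^{o(1)}\big(|J_0|p^{2r}+|J_0|\,\|\Gamma\|_{\rm op}+\|\Gamma\|_F^2\big)\\&\le p^{o(1)}\big(p^{\kappa+2r}+p^{2\kappa-2\gamma}\big)=p^{\kappa+2r+o(1)}.\end{aligned}$$
The same bound holds for the variables $L_j^-$. By (18), (19) and Chebyshev's inequality, $U_0\ge-p^\tau$ with probability tending to one.

Under $\beta_0$ we have $U=U_0$ and $\mathbb EU=0$. The variance bound then shows that the screen is passed with probability tending to one.

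**The case $r<\gamma$: active columns.** With probability tending to one, $\max_i|\varepsilon_i|\le n^{1/8}$, so that every $L_j^\pm$ is positive. Each sum $\sum_iX_{ij}^2\varepsilon_i^2$ with $j\in S$ has mean $n\sigma^2(1+o(1))$ and variance $O(n)$. Since $|S|=o(\sqrt n)$, Chebyshev's inequality and a union bound give
$$\log L_j^\pm=\pm2\sqrt r\,\ell\,W_j-(r+o_P(1))\ell$$
uniformly over $j\in S$.

The set $S$ contains $p^{\gamma-r+o(1)}$ disjoint blocks of size $\lceil p^r\rceil$. Fix $\epsilon>0$. By (17), each block has $\max_j|W_j|\ge2\sqrt r-\epsilon$ with probability $1-o(1)$. By Markov's inequality, at least half of the blocks have this property with probability tending to one.

Each such block contains a term $L_j^\pm\ge p^{3r-C\epsilon}$. Therefore, with probability tending to one,
$$U\ge p^{\gamma+2r-C\epsilon-o(1)}-2s-p^\tau.$$
For small $\epsilon$ this exceeds $p^\tau$, by (18). ∎

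**Proof of Theorem 2.** If $D_c=0$, the constant test $\phi=\alpha$ suffices. Assume therefore that $D_c>0$, so that $c<\infty$.

**Level of Algorithm 1.** For every $\beta\in\mathcal B$, we have $\operatorname{Var}_\beta W_j=O(1/\ell)$. A vector that is not local therefore passes the global screen with probability $O(1/\ell)$.

For local $\beta$, property (X2) and $\|v\|_\infty\to0$ give $\operatorname{Var}_\beta T\to1$. By the Berry–Esseen theorem, $T-\mathbb E_\beta T$ converges to $N(0,1)$ uniformly. Also $r_j\le10$ for all $j>d$ and large $n$, by (14).

If $c=0$, then (14) gives $\mathbb E_\beta T\le o(1)$. If $c>0$, Lemma 2 leaves only those vectors for which each quadrant contains fewer than $\delta's$ of the points $(\eta_j,r_j)$. At most $s$ terms of the sum in (14) are non-zero. They are bounded, and those outside the quadrants are at most $H(\psi)+\delta$. Choosing $\delta'$ small enough gives
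$$\mathbb E_\beta T\le c\{H(\psi)+2\delta\}+o(1).$$
In every case the rejection probability is at most $\alpha+o(1)$, uniformly over $\mathcal B$ and $\mathcal X_n$. Thus Algorithm 1 has conditional level $\alpha$.

**Power of Algorithm 1.** We now average over $X$. By Lemma 2 and contiguity, the screens are passed under $\mathbb P_g$ with probability tending to one. Lemma 7 shows that the limiting power is
$$\Phi\big(\langle\psi,g\varepsilon\rangle-cH(\psi)-2c\delta-z_\alpha\big).\tag{20}$$

**Choice of the score.** The function $r\mapsto rm(r)$ is continuously differentiable and is convex on each of its two pieces, so it is convex. The set $\mathcal K$ is the linear image of
$$\big\{(r,F):r\ge0,\ \|F\|^2\le r-rm(r)\big\},$$
where $F=\sqrt r\,h$. Hence $\mathcal K$ is convex and bounded.

Let $k_*$ be the projection of $g\varepsilon$ onto the closure of $\mathcal L+c\mathcal K$, and put $\psi_*:=(g\varepsilon-k_*)/D_c$. Then $\langle\psi_*,k-k_*\rangle\le0$ for all $k\in\mathcal L+c\mathcal K$. It follows that $\psi_*\perp\mathcal L$ and
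$$\langle\psi_*,g\varepsilon\rangle-cH(\psi_*)\ge D_c.$$

The function $\psi_*$ is an $L^2$ limit of functions $w\varepsilon+w_0(\varepsilon^2-V)$ with $w$ bounded. Projecting these off $\mathcal L$ and normalizing shows that it is a limit of admissible scores. Since $H$ is Lipschitz, (20) can be made at least $\Phi(D_c-z_\alpha)-\epsilon$ for any $\epsilon>0$. A diagonal sequence of these tests has conditional level $\alpha$, and its power converges to $\Phi(D_c-z_\alpha)$ by Theorem 1. ∎

**Proof of Corollary 1.** For (a), let $g_\perp\varepsilon$ be the component of $g\varepsilon$ orthogonal to $\mathcal L$. For $0<c<\infty$, take $h=\lambda g_\perp$ in (2), with $\lambda>0$ small and fixed. As $r\downarrow0$,
$$D_c\le D_0(1-2c\lambda\sqrt r/\sigma)+O(r),$$
and the right side is eventually less than $D_0$. The case $c=\infty$ is immediate.

For (b), apply (12) with sparsity $\lceil c'\sqrt n/\ell\rceil$. By (13) and Lemma 7, the limit of $\mathrm{TV}(Q,\mathbb P_g)$ can be made arbitrarily small. This gives the inequality. The last assertion follows because $\bar\alpha\le1$. ∎

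### 5.2 Proofs for Sections 3.2 and 3.3

**Proof of Theorem 3.** When $h=0$, the prior in Proposition 1 does not depend on $X$. Tests of unconditional level $\alpha$ then satisfy $\mathbb E_Q\phi\le\alpha+o(1)$. The proof of Theorem 1 now gives the bound with $D_c^\circ$.

For attainment, replace $B(\eta,r)$ by $B(0,r)$ in the definitions of $H$ and $\mathcal R$. Then $H$ is the support function of the segment obtained by setting $h=0$ in (2).

Consider a deterministic sequence $\beta\in\mathcal B$. Under the design law, the first term of (15) has mean zero and variance $O(\|\Delta\|_2^2)$, because $\mathbb E(A_1x)=0$. If $\beta$ is local for some design in $\mathcal X_n$, then $\|\Delta\|_2=O(\ell^{-1/2})$ by Lemma 1, so this term is $o_P(1)$. Thus (14) holds with $B(0,r_j)$ and an $o_P(1)$ remainder. The rest of the proof of Theorem 2 applies after averaging over $X$. ∎

**Proof of Corollary 2.** Here $\sigma=1/2$ and $\varepsilon^2=V=1/4$, so $D_c^\circ=D_0$. The set $\mathcal K$ is the centred ball in $\{F(\xi)\varepsilon:\|F\|<\infty\}$ of radius
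$$\omega=2\max_{r\ge0,\ m(r)\le1}\sqrt{r\{1-m(r)\}}.$$
This gives $D_c=(D_0-c\,\omega)_+$.

The concave function $r\{1-m(r)\}$ is stationary at $r=(1-2\gamma)/4$ when $\gamma\ge1/6$. When $\gamma\le1/6$, it is stationary at $\sqrt r=(\sqrt{8+\gamma}-3\sqrt\gamma)/4$. Substitution gives the stated values of $\omega$. ∎

## A Appendix: auxiliary lemmas

**Lemma 3** (Kolmogorov's exponential bounds; Stout, 1974, Theorem 5.2.2). *Let $S_n$ be a sum of $n$ independent, uniformly bounded variables, whose laws may depend on $n$, with $\operatorname{Var}S_n\asymp n$. If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then*
$$\log\mathbb P\big(S_n-\mathbb ES_n\ge x_n\sqrt{\operatorname{Var}S_n}\big)=-(1+o(1))x_n^2/2.$$

**Lemma 4** (bounded differences and the transportation lemma; Boucheron et al., 2013, Section 6.1 and Lemma 4.18). *Suppose that changing any one of the $k$ arguments of $G$ changes its value by at most $L$. If $\pi'$ is a product law, then every law $\pi$ satisfies*
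$$\Big(\int G\,d\pi-\int G\,d\pi'\Big)^2\le\tfrac12kL^2\,\mathrm{KL}(\pi\,\|\,\pi').$$

**Lemma 5** (Vershynin, 2018, Theorem 4.4.5). *An $n\times q$ matrix with independent, centred, uniformly bounded entries has operator norm at most $C(\sqrt n+\sqrt q+x)$ with probability at least $1-2e^{-x^2}$.*

**Lemma 6** (Chernozhukov et al., 2013, Corollary 2.1). *Let $G_1,\dots,G_n$ be independent centred vectors in $\mathbb R^q$, where $q\le n$, with uniformly sub-exponential coordinates. Suppose that $n^{-1}\sum_i\mathbb EG_{ij}^2$ is bounded away from zero. Then the Kolmogorov distance between $\max_jn^{-1/2}\sum_iG_{ij}$ and the maximum of a centred Gaussian vector with the same covariance tends to zero, at a rate depending only on these bounds.*

**Lemma 7** (local asymptotic normality; van der Vaart, 1998, Lemma 25.14, Example 6.7 and Chapter 15). *For $j=0,1$, let $Q_j$ be the $n$-fold product of a law with $P_0$-density $1+n^{-1/2}\psi_{j,n}$, where $\psi_{j,n}\to\psi_j$ in $L^2(P_0)$. Put $D:=\|\psi_1-\psi_0\|$. Then:*

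*(a) each $Q_j$ is contiguous to $P_0^{\otimes n}$, and $\mathrm{TV}(Q_0,Q_1)\to2\Phi(D/2)-1$;*

*(b) if $\limsup\mathbb E_{Q_0}\phi\le\alpha$, then $\limsup\mathbb E_{Q_1}\phi\le\Phi(D-z_\alpha)$;*

*(c) for centred $\psi\in L^2(P_0)$, the statistic $n^{-1/2}\sum_i\psi(\xi_i,Y_i)$ converges under $Q_1$ to $N(\langle\psi,\psi_1\rangle,\|\psi\|^2)$.*
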